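# Negative Selection on Strings with Linear-Size Automata and Linear-Time Training for All Matching Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative selection is an immune-inspired method for learning a classifier from a set $S\subseteq\Sigma^\ell$ of normal strings. A string is reported as anomalous if it agrees in $r$ contiguous positions with a detector, which is a string that agrees in this way with no member of $S$. Elberfeld and Textor simulated this classifier by an automaton with a counter, built in time $O(|S|\ell r|\Sigma|)$, and by an ordinary finite automaton, built in time $O(|S|\ell r^2|\Sigma|)$. They asked whether their constructions are optimal. We strengthen their result in two directions. First, the strings classified as normal are accepted by a deterministic finite automaton with at most $6|S|\ell$ states and $12|S|\ell$ transitions, whatever $r$ and $\Sigma$ are. This automaton can be built in time $O(|S|\ell)$. Second, $r$ need not be chosen before training. After one training phase of time $O(|S|\ell)$, a string can be classified for all $r\in\{1,\dots,\ell\}$ together in total time $O(\ell)$. Both algorithms are deterministic, and we prove matching lower bounds on training time and automaton size.

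*Key words:* negative selection, r-contiguous detectors, r-chunk detectors, finite automata, anomaly detection

## 1. Introduction

T cells are produced with random receptors, and those that react to the body's own proteins are eliminated before they enter service. The survivors can recognize intruders that the organism has never met. Forrest, Perelson, Allen and Cherukuri [1] turned this principle, *negative selection*, into a method for anomaly detection. Given a *self-set* $S\subseteq\Sigma^\ell$ of normal strings, one keeps the patterns, or *detectors*, that match nothing in $S$. A new string is *nonself* if one of them matches it, and *self* otherwise.

The two standard detector types depend on a matching length $r$. An *$r$-chunk detector* prescribes the symbols in one window of $r$ consecutive positions. An *$r$-contiguous detector* is a whole string, and it matches every string with which it shares such a window. The second type is harder to simulate. A window that is missing from $S$ reveals an anomaly only if it can be completed to a string all of whose windows are missing from $S$.

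This condition also makes the dependence on $r$ irregular. Take $\Sigma=\{0,1\}$, $S=\{0000,0001\}$ and $m=1000$. For $r=2$, the detector $1010$ matches $m$. For $r=3$, no detector has $00$ in its middle positions, so $m$ is self. For $r=4$, the string $m$ is itself a detector. Thus the matching lengths at which a string is nonself need not form an interval, and they cannot be found by binary search.

### 1.1. Contribution of This Paper

Our starting point is the main result of Elberfeld and Textor [2], who achieve classification time $O(\ell)$ after training time $O(|S|\ell r|\Sigma|)$ for one fixed $r$. We prove the following (see Table 1).

1. Training time $O(|S|\ell)$ suffices for **all matching lengths at once**. Afterwards, the set of all $r$ for which a given string is nonself can be computed in time $O(\ell)$ (Theorem 4.1).
2. For each $r$, the classifier is a **finite automaton of size $O(|S|\ell)$**, which can be constructed in time $O(|S|\ell)$ (Theorem 5.1). It reads its input once, makes one transition per symbol, and needs no counter.
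3. The training time and the automaton size are optimal in the worst case, in the sense made precise in Theorem 6.1.

This answers the optimality question of [2] for the classification problem.

| Task | Algorithm | Training | Classification |
|---|---|---|---|
| one $r$, automaton with counter | [2, Theorem 4.6] | $\lvert S\rvert\ell r\lvert\Sigma\rvert$ | $\ell$ |
| one $r$, finite automaton | [2, Corollary 4.7] | $\lvert S\rvert\ell r^2\lvert\Sigma\rvert$ | $\ell$ |
| one $r$, finite automaton | Theorem 5.1 | $\lvert S\rvert\ell$ | $\ell$ |
| all $r$ | [2], run for each $r$ | $\lvert S\rvert\ell^3\lvert\Sigma\rvert$ | $\ell^2$ |
| all $r$ | Theorem 4.1 | $\lvert S\rvert\ell$ | $\ell$ |

*Table 1: Asymptotic worst-case runtimes for $r$-contiguous detectors. The machine model is described in Section 2.2.*

Each upper bound rests on a structural property of the detector set. For the first, we show that the least $r$ for which a substring of $S$ can be completed to the right exceeds its length by only $O(\log|S|)$. Along an edge of a compacted trie, these values form a staircase that fits into a constant number of machine words. For the second, we show that there are at most $4|S|\ell$ ways to leave the set of short detector substrings by appending one symbol, although this set may be exponentially large.

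### 1.2. Related Work on String-Based Negative Selection

Early algorithms listed detectors explicitly and took time exponential in $r$ [3]. Elberfeld and Textor gave the first polynomial-time simulation [4] and later the bounds quoted above [2]. To our knowledge, these are the best published worst-case bounds for $r$-contiguous detectors. The idea of tracking the longest partial match with a detector, which we use in Section 5, is theirs. Other work has treated further matching rules [5, 6] and weighted detector sets [7]; see [8] for a survey. For $r$-chunk detectors, Esponda, Forrest and Helman [9] described the self strings by a graph of overlapping windows. The automaton in Section 3 is essentially that graph.

Several of our tools are standard. The trees in Section 3 are a positional version of the suffix automaton [10] and are closely related to Durbin's positional Burrows–Wheeler transform [11]. Linear-time constructions of suffix automata over integer alphabets are known [12], and we include a direct one for the version we need. We also use table lookup on difference-encoded sequences in the manner of Masek and Paterson [13], the failure links of Aho and Corasick [14], and the description of a language by its minimal forbidden words [15].

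### 1.3. Organization of This Paper

Section 2 fixes notation. Section 3 treats chunk detectors and sets up the trees used throughout. Sections 4 and 5 prove the two main theorems on contiguous detectors, and Section 6 gives the lower bounds.

## 2. Preliminaries

Throughout, $S\subseteq\Sigma^\ell$ is nonempty, $n=|S|$, $\sigma=|\Sigma|\ge2$ and $N=n\ell$.

### 2.1. Strings and Chunks

A *chunk* is a string placed on an interval of positions in $\{1,\dots,\ell\}$. Equal strings on different intervals are different chunks. An *$r$-chunk* is a chunk of length $r$. We regard a substring $s[i\ldots j]$ as a chunk on the positions $i,\dots,j$. For $0\le j\le\ell$, the empty chunk $\varepsilon_j$ ends at $j$ and starts at $j+1$. Containment, prefixes, suffixes and concatenation all respect positions. Thus $au$ and $uc$ extend the chunk $u$ by one symbol to the left and to the right.

A chunk is *present* if some $s\in S$ contains it, and *absent* otherwise. We write $\operatorname{pre}(w)$ and $\operatorname{suf}(w)$ for the longest present prefix and the longest present suffix of $w$.

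### 2.2. Automata and the Machine Model

As in [2], finite automata are deterministic and may have undefined transitions. The language of an automaton $M$ is denoted by $\mathcal L(M)$.

We use a word RAM with words of $\Omega(\log N)$ bits. We assume $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\le N+1$. Any integer alphabet of size polynomial in $N$ reduces to this case by radix sorting, since all symbols that do not occur in $S$ can be merged into one. A *scratch array* is an array indexed by symbols or lengths that is initialized once and whose used entries are cleared after each use.

Our training algorithms use $O(N)$ words and output adjacency lists. During classification, we must find the outgoing edge with a given label in constant time. For a fixed alphabet this is immediate. In general, we enter the edges into a table indexed by state and symbol, using the standard method that avoids initialization [16, Exercise 2.12]. This takes deterministic time $O(N)$ and writes $O(N)$ of the $O(N\sigma)$ reserved cells. If only $O(N)$ cells may be reserved, one can use perfect hashing [17], at the price of a randomized set-up.

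### 2.3. Detectors and Self-Nonself-Discrimination

Let $r\in\{1,\dots,\ell\}$.

**Definition 2.1 ($r$-chunk detectors).** The $r$-chunk detectors for $S$ are the absent $r$-chunks. The set CHUNK-NONSELF$(S,r)$ consists of the strings in $\Sigma^\ell$ that contain one of them.

**Definition 2.2 ($r$-contiguous detectors).** An $r$-contiguous detector for $S$ is a string in $\Sigma^\ell$ that contains no present $r$-chunk. A chunk is *viable* (for $r$) if some such detector contains it. The set CONT-NONSELF$(S,r)$ consists of the strings in $\Sigma^\ell$ that contain a viable $r$-chunk.

These are the classifiers of [2]. The complements of the two sets in $\Sigma^\ell$ are denoted by CHUNK-SELF$(S,r)$ and CONT-SELF$(S,r)$. Both presence and viability are inherited by subchunks.

## 3. Negative Selection with Chunk Detectors

The chunk case only requires an index of the present chunks.

**Theorem 3.1.** *Given $S$ and $r$, a finite automaton $M$ with $\mathcal L(M)=$ CHUNK-SELF$(S,r)$ can be constructed in time $O(|S|\ell)$.*

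Call a present chunk $q$ a *node* if it is empty, if it starts at position 1, or if $aq$ is present for at least two symbols $a$. Every prefix of a node is a node. The nodes ending at $j$ form a tree $T_j$ with root $\varepsilon_j$, in which the parent of a node is its longest proper suffix that is a node. The leaves are the chunks $s[1\ldots j]$ with $s\in S$. Every inner node other than the root has at least two children, so $T_j$ has at most $2n$ nodes.

A present chunk $u$ that is not a node has exactly one present extension $au$, and the same members of $S$ contain $u$ and $au$. Repeated extension leads to a node $\overline u$; for a node $u$ we put $\overline u=u$. The *class* $[q]$ consists of all $u$ with $\overline u=q$. If $q$ has parent $p$, these are the suffixes of $q$ that are longer than $p$. A root is the only member of its class. We represent a present chunk $u$ by its *handle* $(\overline u,|u|)$.

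For a node $q$ of $T_j$ with $j<\ell$, let $A(q)$ be the set of symbols $c$ for which $qc$ is present. For each $c\in A(q)$ we store a *link* $(q,c)$ that points to $\overline{qc}$. For every $u\in[q]$, the chunk $uc$ is present exactly if $c\in A(q)$. In that case $\overline{uc}=\overline{qc}$, because appending a symbol to a non-node never gives a node. Moreover,

$$
\operatorname{suf}(uc)=\begin{cases}
uc&\text{if }c\in A(q),\\
pc&\text{if }c\notin A(q)\text{ and }p\text{ is the lowest ancestor of }q\text{ with }c\in A(p),\\
\varepsilon_{j+1}&\text{if }c\notin A(\varepsilon_j).
\end{cases}\tag{1}
$$

**Lemma 3.2.** *There are at most $3N$ links, and all trees and links can be constructed in time $O(N)$. Afterwards, given $m\in\Sigma^\ell$, the handles of all chunks $\operatorname{suf}(m[1\ldots j])$ can be found in time $O(\ell)$.*

**Proof.** At most $2N$ links $(q,c)$ have the property that $qc$ is a node. For any other link, choose $s\in S$ containing $qc$, and let $i$ be the start of $qc$. Then $qc$ is the shortest prefix of $s[i\ldots\ell]$ that is not a node. Hence $(s,i)$ determines the link, and there are at most $N$ links of this kind.

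Suppose that $T_j$ is known, with each member of $S$ attached to its leaf. Read off $A(q)$ at the leaves and compute the other sets bottom-up as unions. Now form a tree with root $\varepsilon_{j+1}$ and one vertex $qc$ for each link $(q,c)$. The parent of $qc$ is $pc$ if $q$ has parent $p$, and $\varepsilon_{j+1}$ otherwise.

This tree contains all nodes of $T_{j+1}$. A vertex $qc$ is a node exactly if $q$ is a leaf or $qc$ has at least two children. Splicing out the other vertices gives $T_{j+1}$, and $\overline{qc}$ is the first surviving vertex at or below $qc$. With a scratch array, the time is $O(n)$ plus a constant per link leaving $T_j$.

To process $m$, apply (1) to each symbol in turn, climbing towards the root until a suitable link is found. Each climbing step shortens the current chunk, and each symbol lengthens it by at most one. So there are $O(\ell)$ steps. □

**Proof (Theorem 3.1).** Let $z(s,j)$ be the suffix of $s[1\ldots j]$ of length $\min(j,r-1)$. The states are the distinct chunks $z(s,j)$ with $s\in S$. For $j<\ell$, there is a transition labeled $s[j+1]$ from $z(s,j)$ to $z(s,j+1)$. The initial state is $\varepsilon_0$, and the states ending at $\ell$ accept. This automaton is deterministic and accepts exactly the strings of length $\ell$ all of whose $r$-chunks are present.

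We have $z(s,j)=z(s',j)$ exactly if the leaves of $s$ and $s'$ in $T_j$ have the same highest ancestor of length at least $\min(j,r-1)$. One traversal of each tree therefore identifies the states. Duplicate transitions are removed with a scratch array. □

The same index handles all $r$ at once. A string $m\notin S$ lies in CHUNK-NONSELF$(S,r)$ exactly if $r$ is at least the length of its shortest absent chunk, and this length can be read off from the chunks $\operatorname{suf}(m[1\ldots j])$.

## 4. Negative Selection with Contiguous Detectors for All Matching Lengths

From now on, "detector" means contiguous detector.

**Theorem 4.1.** *Given $S\subseteq\Sigma^\ell$, one can construct in time $O(|S|\ell)$ a data structure that, for any $m\in\Sigma^\ell$, outputs the set of all $r$ with $m\in$ CONT-NONSELF$(S,r)$ in time $O(\ell)$.*

We first express viability by quantities that do not depend on $r$. Let $\mu(w)$ be the length of the longest present chunk contained in $w$. A string $d\in\Sigma^\ell$ is a detector exactly if $\mu(d)<r$. Define

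$$
R(w)=\min\{\mu(wx): wx\text{ ends at }\ell\},\qquad
L(w)=\min\{\mu(yw): yw\text{ starts at }1\}.
$$

Both functions are monotone: if $w$ contains $u$, then $R(u)\le R(w)$ and $L(u)\le L(w)$. Reversing all strings exchanges $L$ and $R$, so each statement about $R$ has a mirror image for $L$.

**Lemma 4.2.**

*(a) Every chunk $w$ satisfies $R(w)=\max\{\mu(w),R(\operatorname{suf}(w))\}$.*

*(b) An absent chunk $w$ is viable for $r$ if and only if $L(\operatorname{pre}(w))$, $\mu(w)$ and $R(\operatorname{suf}(w))$ are all less than $r$.*

*(c) For $m\in\Sigma^\ell$, put $\lambda_i=L(\operatorname{pre}(m[i\ldots\ell]))$ and $\rho_j=R(\operatorname{suf}(m[1\ldots j]))$. An $r$-chunk $m[i\ldots j]$ is viable for $r$ if and only if $\lambda_i<r$ and $\rho_j<r$.*

**Proof.** A present chunk in $wx$ lies in $w$ or in $\operatorname{suf}(w)x$, which gives (a). If $w$ is absent, no present chunk contains it, so

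$$
\mu(ywx)=\max\{\mu(y\operatorname{pre}(w)),\ \mu(w),\ \mu(\operatorname{suf}(w)x)\}.
$$

Minimizing over $x$ and $y$ independently gives (b).

For (c), let $w=m[i\ldots j]$. If $w$ is present, then it is not viable and $\rho_j\ge r$. If it is absent, then $\mu(w)<r$, $\operatorname{pre}(w)=\operatorname{pre}(m[i\ldots\ell])$ and $\operatorname{suf}(w)=\operatorname{suf}(m[1\ldots j])$, so (b) applies. □

It therefore suffices to know $L$ and $R$ on present chunks. There can be $\Theta(n\ell^2)$ of these, so the values must be compressed. Define the *excess* of a present chunk by $e(u)=R(u)-|u|$, and put

$$h=2\lfloor\log_\sigma n\rfloor.$$

**Lemma 4.3.**

*(a) Every present chunk $u$ satisfies $0\le e(u)\le h$.*

*(b) If $au$ is present, then $e(u)-e(au)\in\{0,1\}$.*

*(c) If $q$ has parent $p$, then all $u\in[q]$ with $|u|\ge|p|+h+1$ have the same excess.*

**Proof.** Divide the positions into blocks of length $h/2+1$, followed by a shorter remainder. Since $\sigma^{h/2+1}>n$, each full block carries an absent chunk. Let $d^*\in\Sigma^\ell$ contain an absent chunk on every full block. A present chunk in $d^*$ contains no full block, so $\mu(d^*)\le h$. Continuing $u$ with the symbols of $d^*$ shows that $R(u)\le|u|+h$, and $R(u)\ge|u|$ is clear. This proves (a). Part (b) follows from $\mu(ux)\le\mu(aux)\le\mu(ux)+1$.

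For (c), consider a continuation $x$ of $q$ up to position $\ell$. Let $\kappa(x)$ be the length of the longest prefix $x'$ of $x$ for which $qx'$ is present. All members of $[q]$ are contained in the same strings of $S$. Hence, for $u\in[q]$,

$$
\mu(ux)=\max\{\mu(px),\ |u|+\kappa(x)\}.
$$

With $\kappa^*=\min_x\kappa(x)$, we obtain $e(u)\ge\kappa^*$.

Choose $x$ with $\kappa(x)=\kappa^*$, and replace any symbols after its first $\kappa^*+1$ by those of $d^*$. This preserves $\kappa(x)$ and ensures $\mu(px)\le|p|+\kappa^*+1+h$. If $|u|\ge|p|+h+1$, it follows that $\mu(ux)=|u|+\kappa^*$. Thus $e(u)=\kappa^*$. □

A *staircase* is a sequence of integers $f(0),f(1),\dots$ with $f(t)-f(t+1)\in\{0,1\}$ that is constant for $t\ge h$. We store it in $O(1)$ words, as $f(0)$ and a string of $h$ difference bits.

Let $u_0,u_1,\dots$ be the members of $[q]$ in order of increasing length. A *profile* of $q$ is a staircase $f_q$ with $f_q(t)=e(u_t)$ for every member $u_t$. By Lemma 4.3, profiles exist, and a staircase is a profile as soon as it is correct for the members with $t\le h$.

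**Lemma 4.4.** *After $O(n)$ preprocessing time, each of the following operations on staircases takes constant time:*

1. *evaluating $f(t)$;*
2. *forming $t\mapsto f(t+\delta)$ for a given $\delta\ge0$;*
3. *forming the pointwise minimum of two staircases;*
4. *finding the least $t\ge0$ for which $t+f(t)$ is at least a given value.*

**Proof.** The results of operations 2 and 3 are again staircases. Cut the difference bits into at most 16 blocks of $\beta=\max\{1,\lfloor\frac14\log_2n\rfloor\}$ bits, padding with zeros. A table of the prefix sums of all possible blocks supports operation 1. Operation 2 is an evaluation and a bit shift.

Operation 3 is performed block by block. If the two values at the start of a block differ by at least $\beta$, the same staircase is minimal throughout the block. Otherwise, we look up the resulting bits in a table indexed by the two blocks and the difference of the two values.

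For operation 4, note that $t+f(t)$ is nondecreasing and equals $t+f(h)$ for $t\ge h$. If the value is first reached within a block, we locate that block by evaluation. We then use a table indexed by the block and the remaining increase, which is at most $\beta$.

All tables can be filled in time $O(4^\beta\beta^2)=O(n)$. □

**Lemma 4.5.** *Profiles of all nodes can be computed in time $O(N)$. Afterwards, $R(u)$ can be obtained in constant time from the handle of $u$.*

**Proof.** In $T_\ell$, all profiles are zero. For $j=\ell-1,\dots,0$, we process $T_j$ in two phases, assuming that the profiles of $T_{j+1}$ are known.

*Find the best absent extension:* For each node $q$, define

$$
b(q)=\min_{c\notin A(q)}R(\operatorname{suf}(qc)),
$$

where the minimum of the empty set is $\infty$. At the root, $b(\varepsilon_j)=R(\varepsilon_{j+1})$ unless $A(\varepsilon_j)=\Sigma$. For a child $q$ of $p$, we have $A(q)\subseteq A(p)$, and (1) gives

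$$
b(q)=\min\Bigl\{b(p),\ \min_{c\in A(p)\setminus A(q)}R(pc)\Bigr\}.
$$

Sort every list $A(p)$ by $e(pc)$, using one bucket sort for the whole tree. The keys lie in $\{0,\dots,h\}$, and $h=O(n)$. To find the inner minimum, mark $A(q)$ in a scratch array and take the first unmarked entry of the sorted list $A(p)$. This inspects at most $|A(q)|+1$ entries.

*Combine the staircases:* For $u\in[q]$, we have $R(u)=\min_cR(uc)$. If $c\in A(q)$, then $R(uc)=|u|+1+e(uc)$. Otherwise $\mu(uc)=|u|$, and Lemma 4.2(a) and (1) give $R(uc)=\max\{|u|,R(\operatorname{suf}(qc))\}$.

For $c\in A(q)$, let $u_0c$ be member number $\delta_c$ of the class of $\overline{qc}$. Then $u_tc$ is member number $t+\delta_c$. Consequently,

$$
f_q(t)=\min\Bigl\{\max\{0,\ b(q)-|u_0|-t\},\ \min_{c\in A(q)}\bigl(1+f_{\overline{qc}}(t+\delta_c)\bigr)\Bigr\}
\qquad(0\le t\le h)
$$

defines a profile of $q$. The first term is omitted if $b(q)=\infty$. Otherwise, its difference bits are a run of ones followed by zeros and can be written down directly. By Lemma 4.4, computing $f_q$ takes time $O(1+|A(q)|)$.

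Both phases take time $O(n)$ per tree plus a constant per link. The total is $O(N)$ by Lemma 3.2. □

**Proof (Theorem 4.1).** For training, apply Lemmas 3.2 and 4.5 to $S$ and to the reversed strings. Given $m$, we can then compute all $\lambda_i$ and $\rho_j$ in time $O(\ell)$. By Lemma 4.2(c), we must report the values $j-i+1$ over all pairs with

$$
1\le i\le j-\rho_j\qquad\text{and}\qquad i+\lambda_i\le j.\tag{2}
$$

There may be quadratically many pairs, so we handle them in groups. Let $i_j$ be the start of $\operatorname{suf}(m[1\ldots j])$, and put $i_j=1$ for $j\le0$. This sequence is nondecreasing and bounded by $\ell+1$.

*Pairs with $i<i_{j-h}$:* Here $m[i\ldots j-h]$ is absent, so $|\operatorname{pre}(m[i\ldots\ell])|\le j-h-i$. The mirror image of Lemma 4.3(a) gives $\lambda_i\le j-i$. The second condition in (2) thus holds automatically, and each $j$ contributes a possibly empty interval of matching lengths. We compute the union of these intervals in time $O(\ell)$ by recording their endpoints in an array and sweeping over it.

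*Pairs with $i\ge i_{j-h}$:* Since $\rho_j\ge j-i_j+1$, the range $i_{j-h}\le i\le j-\rho_j$ has at most $i_j-i_{j-h}$ elements. Sweep over $j=1,\dots,\ell$, maintaining a bit array whose bit $\ell-i$ is set exactly if $i+\lambda_i\le j$. Each bit is set at most once, and the updates are scheduled by bucketing the values $i+\lambda_i$.

At step $j$, take the segment of this array that corresponds to the above range. Shift it so that bit $\ell-i$ moves to index $j-i+1$, and combine it with an output bit array by bitwise OR. A word has $\Omega(h+1)$ bits, so this takes time $O(1+(i_j-i_{j-h})/(h+1))$. Finally, $\sum_j(i_j-i_{j-h})\le h\ell$ by telescoping, so the sweep takes time $O(\ell)$. □

Since $R(\varepsilon_0)=\min_{d\in\Sigma^\ell}\mu(d)$, detectors exist exactly for $r>R(\varepsilon_0)$. This gives the following.

**Corollary 4.6.** *The set of matching lengths for which $S$ admits a detector can be computed in time $O(|S|\ell)$.*

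## 5. A Linear-Size Automaton for Contiguous Detectors

The preceding classifier reads its input in both directions and performs arithmetic. For a fixed $r$, neither is necessary.

**Theorem 5.1.** *Given $S\subseteq\Sigma^\ell$ and $r\in\{1,\dots,\ell\}$, one can construct in time $O(|S|\ell)$ a finite automaton $M$ with $\mathcal L(M)=$ CONT-SELF$(S,r)$ that has at most $6|S|\ell$ states and $12|S|\ell$ transitions.*

First use Corollary 4.6 to test whether a detector exists. If none does, then $\sigma\le n$, since otherwise $R(\varepsilon_0)\le h=0$. In this case, the automaton for $\Sigma^\ell$ with $\ell+1$ states and $\sigma\ell$ transitions proves the theorem. For the rest of this section we assume that a detector exists. In particular, every empty chunk is viable.

The automaton will remember the longest viable suffix of its input. Such a suffix may be absent, so the size of the trees $T_j$ does not bound the number of states. The following lemma does.

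**Lemma 5.2.** *At most $4N$ chunks $zc$, with $c\in\Sigma$ and $|z|<r$, are such that $z$ is viable and $zc$ is not. The same bound holds for left extensions $az$.*

**Proof.** By symmetry, it suffices to prove the first statement. For each $s\in S$ and each $i$, at most one prefix of $s[i\ldots\ell]$ has the stated form. This accounts for at most $N$ present chunks. We show that at most $3N$ are absent.

*A cut in a de Bruijn graph:* In this proof only, allow chunks on arbitrary intervals of integers, and declare those that reach outside $\{1,\dots,\ell\}$ absent. Call a chunk *continuable* if it has an infinite extension to the right that contains no present $r$-chunk.

Consider the directed multigraph whose vertices are the $(r-1)$-chunks and whose edges are the $r$-chunks, each leading from its prefix to its suffix. Every vertex has indegree and outdegree $\sigma$. Let $C$ be the set of vertices that are not continuable. Vertices starting after $\ell$ are continuable. So are vertices ending before position 1, because a detector exists. Hence $C$ is finite, and equally many edges enter and leave it.

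An absent edge with a continuable head has a continuable tail. Every edge leaving $C$ is therefore present, and we conclude that

$$
\text{at most }N\text{ edges enter }C\text{ from outside.}\tag{3}
$$

*Open chunks:* Call a chunk *open* if it is a suffix of a continuable vertex. A viable chunk of length less than $r$ is open, as one sees by padding a detector that contains it.

Suppose that $z$ is open, $|z|<r-1$, and $az$ is not open. We claim that $az$ is present. Choose an infinite continuation $x$ such that $zx$ contains no present $r$-chunk, and choose any $y$ with $|yaz|=r-1$. Every $r$-chunk in $yazx$ lies in $zx$ or contains $az$. If $az$ were absent, then $yaz$ would be continuable and $az$ would be open. This proves the claim.

Suffixes of open chunks are open, so each $s[1\ldots j]$ has at most one suffix $az$ of this kind. Thus

$$
\text{at most }N\text{ chunks }az\text{ with }|z|<r-1\text{ have }z\text{ open and }az\text{ not open.}\tag{4}
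$$

*Counting in forests:* For $c\in\Sigma$, let $P_c$ be the set of open chunks $z$ for which $zc$ is absent and not continuable.

Let $zc$ be an absent chunk as in the statement. Then $L(\operatorname{pre}(zc))\le L(z)<r$ and $\mu(zc)\le|z|<r$. Lemma 4.2(b) forces $R(\operatorname{suf}(zc))\ge r$, so $z\in P_c$. It remains to show that $\sum_c|P_c|\le3N$.

Make $P_c$ a forest by letting $az$ be a child of $z$ whenever both belong to $P_c$. If $z\in P_c$ and $|z|<r-1$, its children are exactly its open extensions $az$, and there is at least one. Each leaf $z$ is therefore a continuable vertex. Its edge $zc$ is absent and not continuable, so it enters $C$. By (3), the forests together have at most $N$ leaves, and hence at most $N$ members with two or more children.

A chunk $z$ with exactly one child has $\sigma-1$ extensions $az$ that are not open. By (4), there are at most $N/(\sigma-1)$ such chunks. Each belongs to at most $\sigma-1$ forests, because an open chunk has a continuable extension $zc$. These members contribute at most $N$ in total. □

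Call a chunk *forbidden* if it is not viable but all its proper subchunks are. A chunk is viable exactly if it contains no forbidden chunk.

**Lemma 5.3.** *Forbidden chunks are present and have length at most $r$, and there are at most $N$ of them. In time $O(N)$, one can list them, together with the handles of the chunks obtained by deleting their first or last symbol. Afterwards, the viability of a present chunk can be tested in constant time from its handle.*

**Proof.** Suppose that $w$ is absent and all its proper subchunks are viable. Then $L(\operatorname{pre}(w))<r$ and $R(\operatorname{suf}(w))<r$. Also $\mu(w)<r$, since a present viable chunk is shorter than $r$. By Lemma 4.2(b), $w$ is viable. Thus forbidden chunks are present. Their length is at most $r$ because no present $r$-chunk is viable. Each $s[1\ldots j]$ has at most one forbidden suffix, which bounds their number.

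*Compute the left thresholds:* Using operation 4 of Lemma 4.4, a top-down traversal of $T_j$ finds for every $s\in S$ the shortest suffix of $s[1\ldots j]$ with $R\ge r$, if there is one. The mirror image of this computation gives, for all $s$ and $i$, the least $j$ with $L(s[i\ldots j])\ge r$, or $\infty$ if there is none.

These values are nondecreasing in $i$, by monotonicity of $L$. One scan per string therefore gives, for all $j$, the length $k(s,j)$ of the longest suffix of $s[1\ldots j]$ with $L<r$. For a node $q$ of $T_j$, choose any $s\in S$ containing $q$ and put $k(q)=k(s,j)$. A member $u\in[q]$ satisfies $L(u)<r$ exactly if $|u|\le k(q)$.

*Compute the viability thresholds:* We compute numbers $\theta(q)$ such that $u\in[q]$ is viable exactly if $|u|\le\theta(q)$. In $T_\ell$, take $\theta(q)=k(q)$. In the other trees, $u$ is viable exactly if some $uc$ is viable. For absent $uc$ we have $\operatorname{pre}(uc)=u$ and $\mu(uc)=|u|\le L(u)$. By Lemma 4.2(b), some absent $uc$ is viable exactly if $L(u)<r$ and $b(q)<r$. Proceeding from right to left, we can thus let $\theta(q)$ be the maximum of the numbers $\theta(\overline{qc})-1$ for $c\in A(q)$ and, if $b(q)<r$, the number $k(q)$.

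*List the forbidden chunks:* For each link $(q,c)$, the only member of $[\overline{qc}]$ that can be forbidden is its shortest nonviable member $w$, if there is one. Test whether $w=uc$ with $u\in[q]$ viable, and whether deleting the first symbol of $w$ gives a viable chunk. The latter chunk belongs to $[\overline{qc}]$ or is the parent of $\overline{qc}$, so both tests take constant time. Each forbidden chunk $uc$ is found once, at the link $(\overline u,c)$. □

**Proof (Theorem 5.1).** The automaton has an initial part that reads the first $r$ symbols and a main part that reads the rest. We begin with the latter.

*Define the main part:* Let $Z_j$ be the set of viable chunks $z$ that end at $j$, have length less than $r$, and have a nonviable extension $az$. For $z\in Z_j$ with $j<\ell$ and for $c\in\Sigma$, there are three cases.

1. If $zc$ is not viable, it has a unique forbidden suffix $w$. The $c$-transition leads to $w$ without its first symbol, which is the longest viable suffix of $zc$.
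2. If $zc$ is viable and $|zc|<r$, the $c$-transition leads to $zc$.
3. If $zc$ is a viable $r$-chunk, there is no $c$-transition.

In the first two cases, the target belongs to $Z_{j+1}$. By Lemma 5.2, there are at most $4N$ states and at most $4N$ transitions of the first kind. Each state is the target of at most one transition of the second kind. The main part thus has at most $8N$ transitions.

*Construct the main part:* We have $Z_0=\emptyset$. Let $z'\in Z_{j+1}$, with $az'$ nonviable. Either $az'$ is forbidden, or $z'=zc$ with $az$ nonviable and hence $z\in Z_j$. So $Z_{j+1}$ consists of the targets of transitions of the second kind, together with the forbidden chunks ending at $j+1$ with their first symbols deleted.

We represent a state $z$ by a record that contains $|z|$ and the handle of $\operatorname{suf}(z)$. We attach this record to the node of that handle. For every forbidden chunk $uc$, we attach a *mark* $(u,c)$ to $\overline u$. One global counting sort orders the marks at each node by $|u|$.

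To compute the transitions out of $Z_j$, traverse $T_j$ depth-first. Maintain a stack of the marks on the current root path, with the shortest at the bottom. Also maintain an array that gives, for each symbol $c$, the lowest node $p$ on this path with $c\in A(p)$. Updating and restoring these data takes constant time per mark and per link.

For a state $z$ at the current node, read the stack from the bottom as long as $|u|\le|\operatorname{suf}(z)|$. The marks read correspond one-to-one to the transitions of the first kind out of $z$. If $|z|<r-1$, every remaining symbol $c$ gives a transition of the second kind. By (1), the array supplies the handle of $\operatorname{suf}(zc)=\operatorname{suf}(\operatorname{suf}(z)c)$ in constant time.

Targets of transitions of the second kind are pairwise distinct, and the states obtained from forbidden chunks are present. Hence only present chunks can be generated twice. We merge these by their handles, grouping them by node and using a scratch array indexed by length. The total time is linear in the number of nodes, links, marks, states and transitions, and is therefore $O(N)$.

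*Define the initial part:* For each $s\in S$, take the shortest suffix of $s[1\ldots r]$ with $R\ge r$, and let $B$ be the set of these chunks. They are nonviable and hence nonempty. A chunk $w$ on positions $1,\dots,r$ is nonviable exactly if $R(w)\ge r$. By Lemma 4.2(a) and monotonicity, this holds exactly if $w$ has a suffix in $B$.

For the analysis, let $W$ be the prefix tree of all these nonviable chunks $w$. It has at most $N$ leaves, by an argument familiar from the theory of unavoidable sets. Repeat $w$ periodically up to length $\ell$. The result is not a detector, so it contains a present $r$-chunk, and this chunk with its position determines $w$.

Let $t+1$ be the largest starting position of a member of $B$. Let $Y$ consist of $\varepsilon_0,\dots,\varepsilon_t$ and all prefixes of members of $B$. A chunk $y$ of length at most $r$ that starts at position 1 is a vertex of $W$ exactly if it has a suffix in $Y$. Indeed, both conditions hold if $|y|\le t$. For longer $y$, both say that $y$ agrees with some member of $B$ on their common positions.

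The initial part has state set $Y$ and initial state $\varepsilon_0$. From $u\in Y\setminus B$, the $c$-transition leads to the longest suffix of $uc$ in $Y$, if there is one. By induction, the run on $y$ exists exactly if $y$ is a vertex of $W$, and it ends in the longest suffix of $y$ in $Y$.

We have $|Y\setminus B|\le n(r-1)+r\le2N$. To count transitions, let $\deg(u)$ be the outdegree of $u\in Y\setminus B$, and let $u$ start at position $i$. Then $u$ is a suffix of $\sigma^{i-1}$ inner vertices $y$ of $W$, and each has outdegree $\deg_W(y)\ge\deg(u)$. Each $y$ has at most one suffix for each starting position. Averaging gives

$$
\sum_{u\in Y\setminus B}(\deg(u)-1)
\le\sum_{y\text{ inner vertex of }W}(\deg_W(y)-1)\sum_{i\ge1}\sigma^{1-i}
\le2N.
$$

So the initial part has at most $4N$ transitions.

*Construct the initial part:* For each $s\in S$, inspect the suffixes of $s[1\ldots r]$ along its root path in $T_r$. This finds $B$, and the handle of the longest viable suffix of each member of $B$, in time $O(nr)$. The prefix trees of the members of $B$, one for each starting position, are built in the same time with a scratch array.

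We add the transitions by the method of Aho and Corasick [14], processing $Y\setminus B$ in order of increasing length. The *failure link* of $u$ is its longest proper suffix in $Y$, if there is one. Start the transition list of $u$ as a copy of the list of its failure link. If there is no failure link, start with the empty list, except that $\varepsilon_j$ with $j<t$ starts with a transition to $\varepsilon_{j+1}$ for every symbol. Then, for each $uc\in Y$, make the current target for $c$, if any, the failure link of $uc$, and set the target for $c$ to $uc$. With a scratch array, this takes time $O(1+\deg(u))$ per state.

*Join the two parts:* Redirect each transition into a member of $B$ to the longest viable suffix of that member, which belongs to $Z_r$. Delete $B$ and the sets $Z_j$ with $j<r$, and let the states in $Z_\ell$ accept. At most $6N$ states and $12N$ transitions remain.

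We claim that for $r\le j\le\ell$, the run on $m[1\ldots j]$ exists exactly if this prefix contains no viable $r$-chunk, and that it then ends in the longest viable suffix of the prefix. For $j=r$, this follows from the description of the initial part and the nonviability of the members of $B$. For the induction step, let $z$ be the state after $j$ symbols and let $c=m[j+1]$. Every viable suffix of $m[1\ldots j+1]$ is a suffix of $zc$, so the three cases defining the main part preserve the claim. Taking $j=\ell$ completes the proof. □

To obtain the form of the statement used in [2], send all undefined transitions to a new sink and make the sink the only accepting state.

**Corollary 5.4.** *A finite automaton $M$ with at most $6|S|\ell+1$ states and $\mathcal L(M)\cap\Sigma^\ell=$ CONT-NONSELF$(S,r)$ can be constructed in time $O(|S|\ell|\Sigma|)$. The time is $O(|S|\ell)$ if transitions into the sink are left implicit.*

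## 6. Lower Bounds

One family of self-sets shows that linear training time and linear automaton size are necessary for both detector types.

**Theorem 6.1.** *Let $n\ge2$, $k=\lceil\log_\sigma n\rceil$, $\ell\ge8k$ and $2k<r\le\ell$. For either detector type, the following hold in the worst case over self-sets of size $n$.*

*(a) A deterministic training algorithm whose output determines the classification must read at least $N/3$ input symbols.*

*(b) Its output must have $\Omega(N\log\sigma)$ bits.*

*(c) A finite automaton that accepts exactly the self strings must have at least $N/2$ states.*

**Proof.** Fix $n$ distinct identifiers in $\Sigma^k$. For each identifier, form a string by alternating the identifier with blocks of $k$ freely chosen symbols, and cut it off at length $\ell$. At least $N/3$ symbols are free, and different choices give different self-sets $S$.

Any $2k$ consecutive positions reveal the identifier, so distinct members of $S$ share no $(r-1)$-chunk. An $(r-1)$-chunk therefore has at most one present extension by a symbol on each side. Since $\sigma\ge2$, every absent $r$-chunk can be extended symbol by symbol to a detector. Furthermore, if all $r$-chunks of a string are present, then consecutive ones come from the same member of $S$. Hence

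$$
\text{CONT-SELF}(S,r)=\text{CHUNK-SELF}(S,r)=S.
$$

The classification thus determines every free symbol, which proves (a) and (b).

For (c), consider the states reached on the prefixes $s[1\ldots j]$ with $s\in S$ and $2k\le j\le\ell-2k$. States for different $j$ are distinct, because all accepted strings have length $\ell$. If $s\ne s'$ reached the same state after $j$ symbols, the automaton would accept $s[1\ldots j]s'[j+1\ldots\ell]$. This string carries two different identifiers and is not in $S$. So there are at least $n(\ell-4k+1)\ge N/2$ states. □

Part (c) concerns automata that reject all strings of other lengths, as those of Theorems 3.1 and 5.1 do. Parts (a) and (b) apply to every representation of the classifier.

## 7. Conclusions

Negative selection with $r$-contiguous detectors can be trained in time linear in the size of the self-set. Within this time, one can build a finite automaton of linear size for a given matching length. One can also build a data structure that classifies a string for all matching lengths in time $O(\ell)$.

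Our results concern classification. They do not improve the algorithms of [2] for representing or counting the detectors themselves. It also remains open whether the structure of Theorem 4.1 can be stored in $O(|S|\ell\log|\Sigma|)$ bits without slowing classification, and whether training can be accelerated when several input symbols are packed into one word.
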